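\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\etatu}{\eta_{\mathrm{tu}}}
\newcommand{\Rtu}{R_{\mathrm{tu}}}
\newcommand{\etasm}{\eta_{\mathrm{sm}}}
\newcommand{\Rsm}{R_{\mathrm{sm}}}

\title{A Short Proof that Annealing Makes SGD\\ Robust to Stepsize Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attia and Koren (2025) showed that under an annealed schedule, overestimating the base stepsize of stochastic gradient descent by a factor $\rho$ can cost far less than a factor $\rho$ in the convergence rate. For polynomial decay of degree $p$, the leading term grows only by $\rho^{1/(2p+1)}$. We give a short, self-contained proof of their general theorem, with its stated constants, for both Lipschitz and smooth convex objectives. The proof follows a single number: the best score among the minimizer and the iterates seen so far, where a point is scored by its expected objective value plus a penalty for its distance from the current iterate. The textbook one-step inequality controls this number in three lines, without auxiliary sequences, suffix averages or proximal points. The resulting sum is then bounded term by term by an integral of the schedule.
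\end{abstract}

\section{Introduction}

The accuracy of Stochastic Gradient Descent \citep[SGD,][]{robbins} depends on its stepsizes. These are usually the product of a schedule, which fixes their shape, and a base stepsize, which is chosen by grid search. A coarse grid may miss the best base stepsize by a large factor $\rho$, and with a constant schedule the worst-case error then grows in proportion to $\rho$.

\citet{attia} proved that schedules which decay to zero are more forgiving. Their main theorem bounds the error of the last iterate through two tail integrals of the schedule. It yields a loss of order $\rho^{1/(2p+1)}$ for polynomial decay of degree $p$, and of order $\rho^{1/5}$ for cosine annealing.

The reason is simple: on a bounded domain the analysis may begin late in the run, after the oversized steps have passed. Most of the work lies in obtaining a last-iterate bound for the remaining steps and converting it into integrals. The original proof does this in four lemmas \citep[Lemmas 2, 3, 6 and 7]{attia}. Following \citet{zamani} and \citet{liu}, it builds a sequence of weights and a sequence of convex combinations of the iterates, expands the latter by Jensen's inequality, and rearranges a double sum so that all intermediate objective values cancel. This paper shows that none of these steps is needed.

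\subsection{Summary of contributions}

We consider $T$ steps of projected SGD with stepsizes $\eta_t=\eta h(\frac{t-1}{T})$, where $h$ is a non-increasing Lipschitz schedule with $h(1)=0$.
\begin{itemize}[leftmargin=*]
\item We reprove the main theorem of \citet[Theorem 1]{attia}, with the same leading constants and an explicit lower-order term (Theorem~\ref{thm:lip}). The last-iterate part of the proof is a one-step recursion for a minimum of finitely many real numbers (Lemma~\ref{lem:last}).
\item The same potential gives the smooth counterpart \citep[Theorem 4]{attia}, again with the stated constants (Theorem~\ref{thm:smooth}).
\item We pass from sums to integrals by a pointwise comparison that holds for every annealed schedule, differentiable or not (Lemma~\ref{lem:int}). It replaces a step of the original proof that is not valid for all such schedules; see the remark in Section~\ref{sec:int}.
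\end{itemize}

\subsection{Overview of approach and key ideas}

The classical analysis of SGD follows the distance from $x_t$ to a fixed comparator. We let the comparator change. At time $t$, give each candidate $y\in\{x^\star,x_1,\dots,x_t\}$ the score
\[
\E\Big[f(y)+\frac{\norm{x_t-y}^2}{2\lambda_t}\Big],
\]
where $\lambda_t$ is roughly the sum of the remaining stepsizes, and let $\Phi_t$ be the smallest score. The candidate $x^\star$ shows that $\Phi_t$ is close to $f(x^\star)$ while $\lambda_t$ is large. At the end of the run $\lambda_t$ is tiny, so no candidate can score much below $\E f(x_{T+1})$. It remains to see that $\Phi_t$ grows slowly.

Lowering $\lambda_t$ by $\eta_t$ raises the distance penalty, and the descent term $\eta_t\E[f(x_t)-f(y)]$ of the classical analysis has to pay for this. It suffices exactly when the score of $y$ is at most $\E f(x_t)$. The best candidate always meets this condition, since $x_t$ is itself a candidate and its score is $\E f(x_t)$. Hence only the second-order term in $\eta_t$ accumulates. As in \citet{attia}, we then start accumulating at the most favorable time.

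\subsection{Additional related work}

We know of no other proof of the robustness theorem itself. Besides the technique used in the original proof, two families of arguments address its last-iterate component.

\paragraph{Moreau envelopes as potentials.}
Our potential is a finite version of the Moreau envelope, which \citet{davis} used as a Lyapunov function for stochastic subgradient methods. The closest work is that of \citet{condat}, who build on an observation of \citet[Section 2.1]{grimmer}. They bound the last iterate of proximal SGD by tracking the envelope whose parameter is twice the remaining stepsize sum, so the idea of tying the parameter to that sum precedes this paper. Their bounds are exact, and sharper than our smooth-case bound. They do not cover subgradient oracles, and their one-step inequality rests on smooth interpolation inequalities and a sum-of-squares identity. For nonsmooth objectives, \citet{ou} obtain almost-sure rates from an envelope with a vanishing parameter, paying an additive error for each decrease of the parameter. Our simplification is to minimize only over $x^\star$ and the past iterates, and to do so outside the expectation. No property of envelopes or proximal maps is then required.

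\paragraph{Suffix averaging.}
Using past iterates as comparators goes back to \citet{zhang} and \citet{shamir}; see \citet{defazio} for general schedules and \citet{kornowski} for a concise recent version. These proofs establish a regret bound on every suffix, relate consecutive suffix averages by an identity, and add up the differences, which produces a double sum. The outcome can be as large as $G^2\eta_{T-1}^2/\eta_T$ up to a constant, and this ratio is unbounded over annealed schedules, so a further modification would be needed to reach Theorem~\ref{thm:lip}. Our argument uses one comparator per step and one telescoping sum.

\section{Preliminaries}

\subsection{Problem setup}

Let $\X\subset\R^d$ be a convex set of Euclidean diameter $D>0$, closed so that the projection $\Pi_\X$ is defined. Let $f:\X\to\R$ be convex, with a minimizer $x^\star$. Queried at $x\in\X$, an oracle returns a random vector $g(x)$ whose mean, written $\nabla f(x)$, is a subgradient of $f$ at $x$. There are two settings.
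\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Convex and Lipschitz.} There is $G>0$ with $\E\norm{g(x)}^2\le G^2$ on $\X$. Then $\norm{\nabla f(x)}\le G$, so $f$ is $G$-Lipschitz.
\item \textbf{Convex and smooth.} The gradient $\nabla f$ is $\beta$-Lipschitz, so that $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+\frac\beta2\norm{y-x}^2$, and there is $\sigma\ge0$ with $\E\norm{g(x)-\nabla f(x)}^2\le\sigma^2$ on $\X$.
\end{enumerate}

\paragraph{Stochastic Gradient Descent.}
From $x_1\in\X$, the algorithm sets $x_{t+1}=\Pi_\X(x_t-\eta_tg_t)$ for $t\in[T]=\{1,\dots,T\}$, where $g_t$ is a fresh oracle answer at $x_t$.

\paragraph{Stepsize scheduling.}
A schedule $h:[0,1]\to[0,1]$ is \emph{annealed} if it is non-increasing and vanishes exactly at $1$. Throughout, $h$ is annealed and $p$-Lipschitz. Given a base stepsize $\eta>0$, for $t\in[T+1]$ we write
\[
u_t=\frac{t-1}{T},\qquad \eta_t=\eta h(u_t),\qquad S_t=\sum_{s=t}^T\eta_s,\qquad \delta=\frac{p\eta}{T}.
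\]
Thus $\eta_{T+1}=S_{T+1}=0$, and $0<\eta_t\le\eta_{t+1}+\delta$ for all $t\in[T]$.

\subsection{Tail integrals and the tuned stepsize}

The guarantees are stated through
\[
H(v)=\int_v^1h(u)\,du\qquad\text{and}\qquad Q(v)=\int_v^1\frac{h(u)^2}{H(u)}\,du .
\]
Since $h$ is $p$-Lipschitz and $h(1)=0$, the region under its graph on $[v,1]$ contains a right triangle of height $h(v)$ and base $h(v)/p$. This gives an inequality also used by \citet{attia},
\begin{equation}\label{eq:triangle}
h(v)^2\le 2pH(v),
\end{equation}
which shows in particular that $Q$ is finite. In the Lipschitz setting, their tuned stepsize and tuned rate are
\begin{equation}\label{eq:tuned}
\etatu=\frac{D}{2G\sqrt{TH(0)Q(0)}}\qquad\text{and}\qquad \Rtu=\frac{2DG}{\sqrt T}\sqrt{\frac{Q(0)}{H(0)}} .
\end{equation}
The cost of overestimating the stepsize by a factor $\rho\ge1$ will be measured by
\[
\psi_\rho(\tau)=\frac{H(0)}{\rho H(\tau)}+\frac{\rho\,Q(\tau)}{Q(0)},\qquad \tau\in[0,1).
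\]

\section{Convex and Lipschitz setting}

The following is the main theorem of \citet{attia}, with an explicit constant in place of the $O(\cdot)$ in its last term.

\begin{theorem}\label{thm:lip}
In setting (i), let $h$ be a $p$-Lipschitz annealed schedule and run SGD with base stepsize $\eta=\rho\,\etatu$, where $\rho\ge1$. Then
\[
\E[f(x_{T+1})-f(x^\star)]\le\frac{\Rtu}{2}\inf_{\tau\in[0,1)}\Big(\frac{H(0)}{\rho H(\tau)}+\frac{\rho\,Q(\tau)}{Q(0)}\Big)+\frac{5p\rho\,\etatu G^2}{T}.
\]
The infimum is attained at the solution of $H(\tau)H'(\tau)=-H(0)Q(0)/\rho^2$ if there is one, and at $\tau=0$ otherwise.
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first recall how \citet{attia} deduce the sublinear rates.

\begin{corollary}
The infimum in Theorem~\ref{thm:lip} is at most $2\rho^{1/(2p+1)}$ for $h(u)=(1-u)^p$ with $p\ge1$, and is $O(\rho^{1/5})$ for $h(u)=\frac12(1+\cos\pi u)$.
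\end{corollary}

\begin{proof}
For polynomial decay, $H(v)=\frac{1}{p+1}(1-v)^{p+1}$ and $Q(v)=\frac{p+1}{p}(1-v)^p$. Hence $\psi_\rho(\tau)=\rho^{-1}(1-\tau)^{-p-1}+\rho(1-\tau)^p$, and we take $1-\tau=\rho^{-2/(2p+1)}$. The cosine schedule equals $\sin^2(\frac\pi2(1-u))$, which lies between $(1-u)^2$ and $\frac{\pi^2}{4}(1-u)^2$. Its $H$, $Q$ and $\psi_\rho$ are therefore within absolute constant factors of those of quadratic decay.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}\label{sec:proof}

We use two lemmas, valid for every $\eta>0$ and proved in the next two subsections. The first bounds the error in terms of the stepsizes from time $k$ onward.

\begin{lemma}\label{lem:last}
In setting (i), for every $k\in[T]$,
\[
\E[f(x_{T+1})-f(x^\star)]\le\frac{D^2}{2S_k}+G^2\sum_{t=k}^T\frac{\eta_t^2}{S_t}+\frac{\delta G^2}{2}.
\]
\end{lemma}

The second concerns the schedule alone.

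\begin{lemma}\label{lem:int}
For $\tau\in[0,1)$ and $k=\lfloor\tau T\rfloor+1$,
\[
S_k\ge\eta TH(\tau)\qquad\text{and}\qquad\sum_{t=k}^T\frac{\eta_t^2}{S_t}\le2\eta Q(\tau)+4\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By \eqref{eq:tuned}, both $D^2/(2\etatu TH(0))$ and $2\etatu G^2Q(0)$ equal $\Rtu/2$. So for every $\tau\in[0,1)$ the lemmas give
\[
\E[f(x_{T+1})-f(x^\star)]\le\frac{D^2}{2\eta TH(\tau)}+2\eta G^2Q(\tau)+5\delta G^2=\frac{\Rtu}{2}\,\psi_\rho(\tau)+\frac{5p\rho\,\etatu G^2}{T}.
\]
To locate the infimum, use $H'=-h$ and $Q'=-h^2/H$ to get
\begin{equation}\label{eq:derivative}
\psi_\rho'(\tau)=\frac{\rho\,h(\tau)}{Q(0)H(\tau)^2}\Big(\frac{H(0)Q(0)}{\rho^2}-h(\tau)H(\tau)\Big).
\end{equation}
The continuous function $hH=-HH'$ decreases strictly to $0$. Hence $\psi_\rho'$ either has a single zero, with negative values before it and positive values after it, or is positive throughout.
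\end{proof}

\subsection{Proof of Lemma~\ref{lem:last}}

Let $\lambda_t=S_t+\delta$, and for $t\in[T+1]$ define
\begin{equation}\label{eq:potential}
\Phi_t=\min_{y\in\{x^\star,x_1,\dots,x_t\}}\E\Big[f(y)+\frac{\norm{x_t-y}^2}{2\lambda_t}\Big].
\end{equation}
The choices $y=x_t$ and $y=x^\star$ show that
\begin{equation}\label{eq:two}
\Phi_t\le\E f(x_t)\qquad\text{and}\qquad\Phi_t\le f(x^\star)+\frac{D^2}{2\lambda_t}.
\end{equation}
Fix $t\in[T]$ and let $y$ attain $\Phi_t$. The minimum is over $t+1$ real numbers, so the minimizing index is deterministic and $y$ is known before $g_t$ is drawn. Nonexpansiveness of the projection and the subgradient inequality then give the usual bound
\[
\tfrac12\E\norm{x_{t+1}-y}^2\le\tfrac12\E\norm{x_t-\eta_tg_t-y}^2\le\tfrac12\E\norm{x_t-y}^2-\eta_t\E[f(x_t)-f(y)]+\tfrac12\eta_t^2G^2 .
\]
Since $y$ is still a candidate at time $t+1$, and $\lambda_t=\lambda_{t+1}+\eta_t$,
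\begin{align*}
\lambda_{t+1}\Phi_{t+1}&\le\lambda_{t+1}\E f(y)+\tfrac12\E\norm{x_{t+1}-y}^2\\
&\le\lambda_t\Phi_t-\eta_t\E f(x_t)+\tfrac12\eta_t^2G^2\\
&\le\lambda_{t+1}\Phi_t+\tfrac12\eta_t^2G^2,
\end{align*}
where the last line uses \eqref{eq:two}. Now $\lambda_{t+1}\ge S_{t+1}$ and $\lambda_{t+1}\ge\eta_{t+1}+\delta\ge\eta_t$, so $2\lambda_{t+1}\ge S_t$. Therefore $\Phi_{t+1}\le\Phi_t+G^2\eta_t^2/S_t$. Summing over $t=k,\dots,T$ and bounding $\Phi_k$ by \eqref{eq:two},
\[
\Phi_{T+1}\le f(x^\star)+\frac{D^2}{2S_k}+G^2\sum_{t=k}^T\frac{\eta_t^2}{S_t}.
\]
Finally, every $y\in\X$ satisfies
\[
f(x_{T+1})\le f(y)+G\norm{x_{T+1}-y}\le f(y)+\frac{\norm{x_{T+1}-y}^2}{2\delta}+\frac{\delta G^2}{2}.
\]
As $\lambda_{T+1}=\delta$, this gives $\E f(x_{T+1})\le\Phi_{T+1}+\delta G^2/2$. \qed

\subsection{Proof of Lemma~\ref{lem:int}}\label{sec:int}

Since $h$ is non-increasing, $\eta_s\ge\eta T\int_{u_s}^{u_{s+1}}h(u)\,du$, and so $S_t\ge\eta TH(u_t)$. The first claim follows from $u_k\le\tau$. Together with \eqref{eq:triangle}, this also gives $\eta_t^2/S_t\le2\delta$, so the terms with $t\le k+1$ contribute at most $4\delta$.

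We compare each remaining term with the grid interval to its left. Let $k+2\le t\le T$ and $u\in[u_{t-1},u_t]$. Splitting the integral $H(u)$ at $u_t$ gives $\eta TH(u)\le\eta h(u)+S_t$. Since $\eta_t$ is at most both $\eta h(u)$ and $S_t$,
\[
\eta_t^2\cdot\eta TH(u)\le\eta_t^2\,\eta h(u)+\eta_t^2S_t\le2\eta^2h(u)^2S_t,
\qquad\text{that is,}\qquad
\frac{\eta_t^2}{S_t}\le\frac{2\eta}{T}\cdot\frac{h(u)^2}{H(u)}.
\]
Averaging over $u$ yields $\eta_t^2/S_t\le2\eta\int_{u_{t-1}}^{u_t}h(u)^2/H(u)\,du$. These intervals do not overlap, and they lie in $[\tau,1]$ because $u_{k+1}>\tau$. So the remaining terms add up to at most $2\eta Q(\tau)$. \qed

\paragraph{Remark.}
With $\varphi=h^2/H$, the proof of Lemma 3 in \citet{attia} uses $\sum_{t=k+1}^T\varphi(u_t)\le T\int_{u_k}^{u_T}\varphi(u)\,du$. This holds when $\varphi$ is non-increasing, but not for every annealed schedule. It fails for $T=2$ and $k=1$ whenever $h=1$ on $[0,\frac12]$, since $\varphi$ is then strictly increasing on that interval. The argument above needs no monotonicity of $\varphi$. It costs a factor $2$, which is recovered in Lemma~\ref{lem:last}: there the sum has coefficient $G^2$, against $2G^2$ in the original.

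\section{Convex and smooth setting}

In the smooth setting, the tuned stepsize and rate of \citet{attia} are
\[
\etasm=\min\Big\{\frac1{2\beta h(0)},\frac{D}{\sigma\sqrt{2TH(0)Q(0)}}\Big\}
\qquad\text{and}\qquad
\Rsm=\frac{D^2}{2\etasm TH(0)}+\etasm\sigma^2Q(0),
\]
with $D/0=\infty$. The analysis may now begin only after the stepsizes have fallen to $1/(2\beta)$.

\begin{theorem}\label{thm:smooth}
In setting (ii), let $h$ be a $p$-Lipschitz annealed schedule and run SGD with base stepsize $\eta=\rho\,\etasm$, where $\rho\ge1$. Let $\tau_0$ be the least $\tau\in[0,1)$ with $\eta h(\lfloor\tau T\rfloor/T)\le1/(2\beta)$, assuming there is one. Then
\[
\E[f(x_{T+1})-f(x^\star)]\le\Rsm\inf_{\tau\in[\tau_0,1)}\Big(\frac{H(0)}{\rho H(\tau)}+\frac{\rho\,Q(\tau)}{Q(0)}\Big)+\frac{4p\rho\,\etasm\sigma^2}{T}.
\]
The infimum is attained at the solution of $H(\tau)H'(\tau)=-H(0)Q(0)/\rho^2$ in $[\tau_0,1)$ if there is one, and at $\tau_0$ otherwise.
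\end{theorem}

\begin{proof}
Fix $\tau\in[\tau_0,1)$ and $k=\lfloor\tau T\rfloor+1$, and let $k\le t\le T$, so that $\eta_t\le1/(2\beta)$.

We first derive the standard one-step inequality \citep[cf.][]{lan}. Let $y\in\X$ be known before $g_t$ is drawn, and write $\xi=g_t-\nabla f(x_t)$ and $\Delta=x_{t+1}-x_t$. Then
\begin{align*}
\eta_t\big(f(x_{t+1})-f(y)\big)&\le\eta_t(g_t-\xi)\cdot(x_{t+1}-y)+\tfrac14\norm\Delta^2&&\text{(smoothness, convexity)},\\
\eta_tg_t\cdot(x_{t+1}-y)&\le\tfrac12\norm{x_t-y}^2-\tfrac12\norm{x_{t+1}-y}^2-\tfrac12\norm\Delta^2&&\text{(projection)},\\
-\eta_t\xi\cdot(x_{t+1}-y)&\le-\eta_t\xi\cdot(x_t-y)+\eta_t^2\norm\xi^2+\tfrac14\norm\Delta^2&&\text{(Young's inequality)}.
\end{align*}
Adding these and using $\E[\xi\cdot(x_t-y)]=0$,
\begin{equation}\label{eq:smoothstep}
\eta_t\E[f(x_{t+1})-f(y)]+\tfrac12\E\norm{x_{t+1}-y}^2\le\tfrac12\E\norm{x_t-y}^2+\eta_t^2\sigma^2 .
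\end{equation}

Define $\Phi_t$ by \eqref{eq:potential} with $\lambda_t=S_t$ for $t\le T$, and set $\Phi_{T+1}=\E f(x_{T+1})$. Let $y$ attain $\Phi_t$. Split $S_t=\eta_t+S_{t+1}$, and bound $\Phi_{t+1}$ by $\E f(x_{t+1})$ in the first part and by the candidate $y$ in the second, which vanishes when $t=T$. With \eqref{eq:smoothstep}, this gives
\[
S_t\Phi_{t+1}\le\eta_t\E f(x_{t+1})+S_{t+1}\E f(y)+\tfrac12\E\norm{x_{t+1}-y}^2\le S_t\Phi_t+\eta_t^2\sigma^2 .
\]
Divide by $S_t$, sum over $t=k,\dots,T$, and apply \eqref{eq:two} and Lemma~\ref{lem:int}:
\[
\E[f(x_{T+1})-f(x^\star)]\le\frac{D^2}{2S_k}+\sigma^2\sum_{t=k}^T\frac{\eta_t^2}{S_t}\le\frac{D^2}{2\eta TH(\tau)}+2\eta\sigma^2Q(\tau)+4\delta\sigma^2 .
\]
By the definition of $\etasm$, the second summand of $\Rsm$ is at most the first. Hence both $D^2/(2\etasm TH(0))$ and $2\etasm\sigma^2Q(0)$ are at most $\Rsm$, and the right-hand side is at most $\Rsm\,\psi_\rho(\tau)+4\delta\sigma^2$. The location of the infimum follows from \eqref{eq:derivative} as before.
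\end{proof}

\section{Conclusion and limitations}

The robustness of annealed SGD follows from the classical one-step inequality, applied at each step to the best comparator seen so far, together with a termwise comparison between a sum and an integral.

The proof aims at simplicity and does not give optimal constants; in the smooth case, exact discrete bounds are available \citep{grimmer,condat}. We recover both theorems of \citet{attia} as stated, but make no claim about their intermediate sum-to-integral estimate, which has $1$ in place of the factor $2$ in Lemma~\ref{lem:int}. As in their work, the bounds depend on the diameter $D$ rather than on $\norm{x_1-x^\star}$. The diameter enters only through \eqref{eq:two}, at the time the analysis begins.

\end{document}
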